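\documentclass[journal]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmicx,algpseudocode}
\usepackage{cite}

\def \R{\mathbb{R}}
\def \U{\mathcal{U}}
\def \G{\mathcal{G}}
\def \PP{\mathcal{P}}
\def \one{\mathbf{1}}
\def \ux{\underline{x}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Sharp Temperature Threshold for Dissipativity of Multi-Zone HVAC Systems and Its Application to Economic MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper determines the comfort bands for which the bilinear model of a multi-zone building is always dissipative with respect to its economic cost. The building is an arbitrary thermal network with constant non-negative loads, served by one air handling unit with a fixed supply temperature and no reheat. The cost is convex in the temperatures, the heat extraction rates and the total air flow, and is non-decreasing in the last. Let $R$ be the ratio of the largest to the smallest admissible difference between zone and supply temperature. If $R\le R^*=e^{2\pi/(3\sqrt3)}\approx 3.35$, the steady-state problem is convex and, under a Slater condition, the building is dissipative. Dissipativity is strict if $R<R^*$ and air flow has a positive marginal cost. Economic MPC with terminal conditions then converges to the optimal steady state without Lyapunov-based constraints, and a prescribed set-point requires only a linear price on temperature. The constant is sharp. For every $R>R^*$, some building has a periodic operation that uses less energy than all of its steady states, and the steady-state problem with polytopic temperature constraints is NP-hard.
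\end{abstract}

\section{Introduction}
Heating, ventilation and air conditioning (HVAC) is one of the main applications of economic model predictive control (MPC). In a variable air volume system, the heat removed from a zone is the product of an air flow and a temperature difference. The dynamics are therefore bilinear and the optimization problems are nonconvex \cite{KMB13,YHS19}. Two basic questions arise even in constant weather: whether the best steady state can be computed, and whether it is better than every oscillating operation.

In economic MPC, the second question is answered through dissipativity. Dissipativity implies that steady-state operation is optimal \cite{AAR12}, and the converse holds under controllability \cite{MAA15}. Strict dissipativity underlies the standard results on stability \cite{DAR11,AAR12,ARA11} and transient performance \cite{G13,GP15}. It can be verified for linear systems with strictly convex costs \cite{DAR11,DGSW14} and, one instance at a time, for polynomial systems of small dimension \cite{BKAM20}. Neither method covers a bilinear network of arbitrary size.

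When dissipativity is not available, convergence can be enforced by Lyapunov-based constraints \cite{HLC12}. Wang and Hu \cite{WH17} require the Lyapunov function to decrease only every $m$ steps, and apply this scheme to a two-zone building with prescribed set-points. In their simulation, a larger $m$ gives slower convergence and lower energy consumption. Their work does not address whether a building needs such constraints, or how much energy can be saved by staying away from the set-point.

Some convexity properties of the building model are known. The closest work is by Zhang, Shi, Yan, Malkawi and Li \cite{ZSYML17}. They obtain an exact convex relaxation of an approximate steady-state problem in which the heat transfer between zones is neglected. For coupled zones, they observe that the problem is convex in the temperatures if the total air flow has a positive semi-definite Hessian. They impose this as an assumption \cite[Assumption 3]{ZSYML17}, supported by a two-zone example and an approximate diagonal dominance argument. It is also known that the state of a positive system is a convex function of inputs entering on the diagonal \cite{CMCCB14,RB14}. That fact handles upper temperature bounds and costs that increase with temperature, but not two-sided comfort bands or discomfort costs.

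This paper answers both questions for buildings with constant non-negative loads, one fixed supply temperature $T^s$ and no reheat, under the convexity and Slater conditions of Section \ref{sec:pro}. Suppose the zone temperatures are confined to $[T_{\min},T_{\max}]$ with $T_{\min}>T^s$, and let
\begin{align}\label{eqn:R}
R:=\frac{T_{\max}-T^s}{T_{\min}-T^s},\qquad R^*:=e^{2\pi/(3\sqrt3)}=3.3508\ldots
\end{align}
For $R\le R^*$, every such building has a convex steady-state problem and is dissipative (Theorems \ref{thm:convex} and \ref{thm:diss}). This holds for any number of zones, any layout and any coupling strength, and the walls need not stay in the band. For each $R>R^*$, both properties fail for some building (Theorem \ref{thm:sharp}). Ordinary comfort bands lie below the threshold. With the values $T^s=12.8^\circ$C and $T_{\min}=21.5^\circ$C quoted in \cite{ZSYML17}, any $T_{\max}\le 41.9^\circ$C is covered.

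The main step is a new inequality for conductance matrices (Lemma \ref{lem:key}). Its proof is a nonlinear version of the classical Legendre--Jacobi method of completing a square. The storage function contains the thermodynamic availability used in \cite{AY01}, with temperature measured from $T^s$; a weighted version appears in \cite{BMP19}. Walls are treated by Kron reduction \cite{DB13} and by a rearrangement argument whose idea comes from absolute stability theory \cite{WB68,ZF68}. The periodic counterexample uses a sinusoidal perturbation, as in \cite{BFG73}.

Section \ref{sec:pro} states the model and the assumptions. Section \ref{sec:main} proves convexity and dissipativity, and Section \ref{sec:sharp} shows that the threshold is sharp. Closed-loop stability and average performance are treated in Sections \ref{sec:stability} and \ref{sec:av}. Section \ref{sec:app} returns to the set-point problem of \cite{WH17}, and Section \ref{sec:con} gives the conclusion.

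The following notation is used. The vector of ones is $\one$, inequalities between vectors or matrices hold entrywise, $Q\succ0$ means that $Q$ is positive definite, and $\|x\|_Q^2=x^TQx$. A symmetric matrix $K$ is a \emph{conductance matrix} if $K_{ij}\le0$ for $i\ne j$ and $K\one\ge0$. For any vectors $w$ and $z$, such a matrix satisfies
\begin{align}
w^TKz=&\sum_{i<j}|K_{ij}|(w_i-w_j)(z_i-z_j)\nonumber\\
&+\sum_i(K\one)_iw_iz_i. \label{eqn:green}
\end{align}

\section{Preliminaries and problem statement}\label{sec:pro}
The building has $n$ nodes. The nodes in $Z=\{1,\cdots,n_u\}$ are zones that receive supply air. The remaining nodes form a possibly empty set $W$ of passive nodes, such as walls and furniture. The heat balance of node $i$ is
\begin{align*}
c_i\dot T_i=&\sum_{j\ne i}g_{ij}(T_j-T_i)+g_i^o(T_o-T_i)\\
&+u_i(T^s-T_i)+q_i,
\end{align*}
where $c_i>0$ is a capacitance, $g_{ij}=g_{ji}\ge0$ and $g_i^o\ge0$ are conductances, $T_o$ is the outside temperature and $q_i$ is an internal gain. For $i\in Z$, the input $u_i$ is the mass flow rate multiplied by the specific heat $c_p$. For $i\in W$, the input term is absent. With $x_i:=T_i-T^s$, the model becomes
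\begin{align}\label{eqn:sys}
C\dot x=b-Lx-Ev,\qquad v_i:=u_ix_i,~~i\in Z.
\end{align}
Here $C=\mathrm{diag}(c_i)$, $E=[I_{n_u}~0]^T$, $b_i=g_i^o(T_o-T^s)+q_i$, and $L$ is the conductance matrix with $L_{ij}=-g_{ij}$ for $i\ne j$ and $(L\one)_i=g_i^o$. The vector $v$ contains the heat extraction rates. The total flow is denoted by $y:=\one^Tu$.

A trajectory is \emph{admissible} if $u$ is measurable and $x(t)\in X$, $u(t)\in U$ at all times. Following \cite{WH17}, a target set $X_\infty\subseteq X$ may also be given. The choice $X_\infty=X$ is the purely economic problem, and a singleton is a prescribed set-point. An optimal steady state $(x_s,u_s)$ is a minimizer of
\begin{subequations}\label{eqn:ss}
\begin{align}
l_s:=\min_{x,u}~&l_e(x,u)\\
\textrm{s.t. }~&Lx+Ev=b,~x\in X_\infty,~u\in U.
\end{align}
\end{subequations}
The results use the assumptions below.

\textbf{A1.} The data in (\ref{eqn:sys}) are constant, $L\succ0$ and $b\ge0$.

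\textbf{A2.} $X$ and $X_\infty$ are polytopes, and $\ux\le x_i\le\bar x$ for all $x\in X$ and $i\in Z$, where $0<\ux<\bar x$. The input set is $U=\{u:\underline u\le u\le\bar u,~\one^Tu\le\bar y\}$ with $\underline u\ge0$.

\textbf{A3.} $l_e(x,u)=\varphi(x,v,y)$, where $\varphi:\R^{n+n_u+1}\to\R$ is convex and non-decreasing in $y$.

\textbf{A4.} Problem (\ref{eqn:ss}) has a feasible point with $\one^Tu<\bar y$.

\textbf{A5.} $\varphi$ is strictly increasing in $y$ for $y\ge0$, and $u_s\ne0$.

The ratio in (\ref{eqn:R}) is $R=\bar x/\ux$. The condition $L\succ0$ says that every node has a conducting path to the outside, and $b\ge0$ holds if $T_o\ge T^s$ and $q\ge0$. A5 is needed only for strictness. The usual model of fan and coil power \cite{WH17,YHS19,ZSYML17} is
\begin{align}\label{eqn:energy}
l_e=\Phi(y)+\alpha_3\one^Tv,\quad \Phi(y)=\alpha_1\max\{y,0\}^3+\alpha_2y,
\end{align}
with $\alpha_1>0$, $\alpha_2\ge0$ and $\alpha_3\in\R$. It satisfies A3, also after any convex discomfort cost is added. Note that A3 does not make $l_e$ convex in $(x,u)$ or in $(x,v)$.

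For a price vector $\nu\in\R^n$, let
\begin{align}\label{eqn:lnu}
l_\nu(x,u):=l_e(x,u)-l_s+\nu^T(x-x_s).
\end{align}
The building is \emph{dissipative with price $\nu$} if there are a storage function $\lambda:X\to\R$ and a constant $\gamma\ge0$ such that every admissible trajectory on any interval $[0,t_1]$ satisfies
\begin{align}
&\lambda(x(t_1))-\lambda(x(0))\nonumber\\
&\qquad\le\int_0^{t_1}\big(l_\nu(x,u)-\gamma\|x-x_s\|_C^2\big)dt.\label{eqn:diss}
\end{align}
Dissipativity is \emph{strict} if $\gamma>0$. For $\nu=0$, this is the standard notion for the unmodified economic cost. A nonzero price will only be used when $X_\infty\ne X$, since $x_s$ then need not be the cheapest steady state in $X$. The aim is to find all $R$ for which (\ref{eqn:diss}) is guaranteed.

\section{Convexity and dissipativity below the threshold}\label{sec:main}
Throughout this section, $R\le R^*$ and
\begin{align}\label{eqn:eps}
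\Lambda:=\ln R^*=\int_0^1\frac{dq}{1-q+q^2},\quad
\epsilon:=\frac17\Big(1-\frac{\ln R}{\Lambda}\Big).
\end{align}
The integrand lies in $[1,4/3]$, so $1\le\Lambda\le4/3$.

\subsection{An inequality for conductance matrices}
For $q\in[0,1]$ and $a\ge0$, define
\begin{align}\label{eqn:F}
F(q,a):=1-q+\Big(q\cosh\frac a2+\sinh\frac a2\Big)^2,
\end{align}
and let $F_a$ denote its derivative with respect to $a$.

\begin{lemma}\label{lem:F}
For all $q\in[0,1]$ and $a\ge0$:\\
(i) $0\le F_a\le F$ and $3/4\le F\le e^a$.\\
(ii) $\Theta(a):=\int_0^1dq/F(q,a)\ge\Lambda-a$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:F}:} (i) Direct calculation gives
\begin{align*}
F_a&=\Big(q\cosh\frac a2+\sinh\frac a2\Big)\Big(q\sinh\frac a2+\cosh\frac a2\Big)\ge0,\\
F-F_a&=(1-q)^2\,\frac{1+e^{-a}}2\ge(1-q)^2e^{-a}.
\end{align*}
Hence $F(q,0)\le F(q,a)\le e^aF(q,0)$, where $F(q,0)=1-q+q^2\in[3/4,1]$.\\
(ii) Equality holds at $a=0$. By the bounds in (i),
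\begin{align*}
\frac{d}{da}\big(e^a\Theta(a)\big)=e^a\int_0^1\frac{F-F_a}{F^2}dq\ge\frac{e^{-2a}}3.
\end{align*}
Since $\Lambda\le4/3$ and $1-3a\le e^{-3a}$,
\begin{align*}
\frac{d}{da}\big(e^a(\Lambda-a)\big)\le\frac{e^a(1-3a)}3\le\frac{e^{-2a}}3.
\end{align*}
Integrating both inequalities from $0$ proves (ii). $\Box$

\begin{lemma}\label{lem:key}
Let $K$ be a conductance matrix of any size. Let $s$ and $x$ be vectors with entries in $[\ux,\bar x]$, where $\bar x/\ux\le R^*$, and suppose that $Ks\ge0$. Then
\begin{align}\label{eqn:key}
\sum_i\Big(\frac1{s_i}-\frac1{x_i}\Big)\big(K(x-s)\big)_i\ge\frac{\epsilon}{\bar x^2}\|x-s\|_K^2.
\end{align}
\end{lemma}
\textbf{Proof of Lemma \ref{lem:key}:} By scaling, assume $\ux=1$ and $\bar x=R$. For a scalar pair $(s,x)\in[1,R]^2$, let $\xi=x-s$ and $\psi=1/s-1/x$. We construct a function $\theta\ge0$ on this square such that the values at any two points, indexed by $i$ and $j$, satisfy
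\begin{align}
&\psi_i\xi_i-\theta_is_i\ge\epsilon R^{-2}\xi_i^2,\label{eqn:node}\\
&(\psi_i-\psi_j)(\xi_i-\xi_j)-(\theta_i-\theta_j)(s_i-s_j)\nonumber\\
&\qquad\qquad\qquad\ge\epsilon R^{-2}(\xi_i-\xi_j)^2.\label{eqn:edge}
\end{align}
Applied to the points $(s_i,x_i)$ and summed according to (\ref{eqn:green}), these give
\begin{align*}
\psi^TK\xi-\theta^TKs\ge\epsilon R^{-2}\|\xi\|_K^2.
\end{align*}
This proves (\ref{eqn:key}), because $\theta^TKs\ge0$.

\emph{Step 1: construction of $\theta$.} Use the coordinates $\tau=\ln s$ and $\eta=\ln(x/s)$. Let $a=|\eta|$ and $h=2\sinh(\eta/2)$, so that $\xi=\sqrt{xs}\,h$ and $\psi\xi=h^2$. Set
\begin{align*}
\rho=\ln R,\qquad d=\frac{4\epsilon}3,\qquad\kappa=1+\frac{5\epsilon}{1-\epsilon}.
\end{align*}
Since $\rho=(1-7\epsilon)\Lambda$, we have $\kappa\rho\le(1-2\epsilon)\Lambda$, and thus $d+\kappa\rho\le\Lambda$. Define $p=p(\tau,\eta)$ separately on the two halves of the square by
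\begin{subequations}\label{eqn:p}
\begin{align}
\int_p^1\frac{dq}{F(q,a)}&=d+\kappa\tau &&\textrm{for }\eta\ge0,\label{eqn:pa}\\
\int_0^p\frac{dq}{F(q,a)}&=\kappa(\rho-\tau)&&\textrm{for }\eta\le0.\label{eqn:pb}
\end{align}
\end{subequations}
In (\ref{eqn:pa}), $0\le\tau\le\rho-a$, so the right side lies in $[d,\Lambda-a]$. In (\ref{eqn:pb}), $a\le\tau\le\rho$, so the right side lies in $[0,\Lambda-a-d]$. By Lemma \ref{lem:F}(ii), each equation has a unique solution $p\in[0,1]$, and in both cases $\int_p^1dq/F\ge d$. As $F\ge3/4$, it follows that $1-p\ge\epsilon$. By the implicit function theorem, $p$ is smooth on each closed half.

Let $\theta:=ph^2/s\ge0$. The two definitions of $p$ may differ on the diagonal $\eta=0$. Since $h=0$ there, $\theta$ is well defined and continuous. Moreover,
\begin{align*}
\psi\xi-\theta s=(1-p)\frac{\xi^2}{xs}\ge\epsilon R^{-2}\xi^2,
\end{align*}
which is (\ref{eqn:node}).

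\emph{Step 2: derivatives of $p$.} Let $I$ be the interval of integration in (\ref{eqn:p}). On both halves, differentiation gives
\begin{align*}
p_\tau=-\kappa F(p,a),\qquad p_\eta=-F(p,a)\int_I\frac{F_a(q,a)}{F(q,a)^2}dq.
\end{align*}
By Lemma \ref{lem:F}(i),
\begin{align*}
0\le-p_\eta\le e^a\int_I\frac{dq}{F(q,a)}\le e^a(\Lambda-a)\le e^{\Lambda-1}<2.
\end{align*}
Hence $|1+p_\eta|\le1$. From now on, write $F$ for $F(p,a)$ and let
\begin{align*}
\beta:=p\cosh\frac\eta2+(1+p_\eta)\sinh\frac\eta2.
\end{align*}
Comparison with (\ref{eqn:F}) shows that
\begin{align}\label{eqn:beta}
1-p+\beta^2\le F.
\end{align}

\emph{Step 3: a differential inequality.} Let a prime denote differentiation along a smooth curve in one half of the square. From $\xi=e^\tau(e^\eta-1)$, $\psi=e^{-\tau}(1-e^{-\eta})$ and $\theta=e^{-\tau}ph^2$,
\begin{align*}
\psi'\xi'&=\eta'^2-h^2\tau'\eta'-h^2\tau'^2,\\
\theta's'&=(p_\tau-p)h^2\tau'^2+\Big(p_\eta h^2+2ph\cosh\frac\eta2\Big)\tau'\eta'.
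\end{align*}
Subtracting, completing the square and using (\ref{eqn:beta}) yields
\begin{align}
&\psi'\xi'-\theta's'\nonumber\\
&\quad=(\eta'-\beta h\tau')^2+(\kappa F-1+p-\beta^2)h^2\tau'^2\nonumber\\
&\quad\ge(\eta'-\beta h\tau')^2+\frac{5\epsilon}{1-\epsilon}Fh^2\tau'^2.\label{eqn:square}
\end{align}
We also have $\xi'=x\eta'+\sqrt{xs}\,h\tau'$ and $|\beta|+1\le(1+2/\sqrt3)\sqrt F\le\sqrt{5F}$. Therefore
\begin{align*}
|\xi'|/R\le|\eta'-\beta h\tau'|+\sqrt{5F}\,|h\tau'|.
\end{align*}
Since $\epsilon(A+B)^2\le A^2+\epsilon B^2/(1-\epsilon)$ for all real $A$ and $B$, (\ref{eqn:square}) implies
\begin{align}\label{eqn:infinitesimal}
\psi'\xi'-\theta's'\ge\epsilon R^{-2}\xi'^2.
\end{align}

\emph{Step 4: integration.} Join $(s_j,x_j)$ to $(s_i,x_i)$ by the straight segment in the $(s,x)$-plane, parameterized over $[0,1]$. Along it, $s'=s_i-s_j$ and $\xi'=\xi_i-\xi_j$ are constant. If the segment lies in the diagonal, both sides of (\ref{eqn:edge}) vanish. Otherwise it meets the diagonal at most once, so $\theta$ is continuous and piecewise smooth along it. Integrating (\ref{eqn:infinitesimal}) gives exactly (\ref{eqn:edge}). $\Box$

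\subsection{Convexity of the steady-state problem}
In the variables $(x,v)$, the total flow is $Y(x,v):=\sum_{i\in Z}v_i/x_i$. The steady states with non-negative flows and with zone temperatures in the band form the polytope
\begin{align*}
\PP:=\{(x,v):Lx+Ev=b,~v\ge0,~x_Z\in[\ux,\bar x]^{n_u}\}.
\end{align*}
Fix a reference point of $\PP$, with state $s$ and flows $u^0\ge0$. Define
\begin{align}
K&:=L+E\,\mathrm{diag}(u^0)E^T,& \xi&:=x-s,\nonumber\\
r_i&:=v_i-u_i^0x_i,& \psi_i&:=\frac1{s_i}-\frac1{x_i},\label{eqn:ref}
\end{align}
where $i\in Z$. Then $K\succ0$ is a conductance matrix, $Ks=b\ge0$, and (\ref{eqn:sys}) reads
\begin{align}\label{eqn:err}
C\dot\xi=-K\xi-Er.
\end{align}
The total flow is $Y=\one^Tu^0+\sum_ir_i/x_i$, and its linearization at the reference point is $Y^0=\one^Tu^0+\sum_ir_i/s_i$. Hence
\begin{align}\label{eqn:gap}
Y-Y^0=-\psi^Tr.
\end{align}

The passive nodes are eliminated by the Schur complement
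\begin{align*}
\hat K:=K_{ZZ}-K_{ZW}K_{WW}^{-1}K_{WZ},
\end{align*}
with $\hat K=K$ if $W$ is empty. The matrix $A_W:=-C_W^{-1}K_{WW}$ is Hurwitz with non-negative off-diagonal entries. Thus $e^{A_Wt}\ge0$ and $K_{WW}^{-1}=\int_0^\infty e^{A_Wt}C_W^{-1}dt\ge0$, and the off-diagonal entries of $\hat K$ are non-positive. For any $z\in\R^n$,
\begin{align}\label{eqn:schur}
\hat Kz_Z=(Kz)_Z-K_{ZW}K_{WW}^{-1}(Kz)_W.
\end{align}
Taking $z=\one$ and $z=s$ shows that $\hat K$ is a conductance matrix with $\hat Ks_Z\ge0$. So Lemma \ref{lem:key} applies to $\hat K$.

Let $\omega_1$ and $\omega_n$ be the smallest and largest eigenvalues of $C^{-1}K$. Since $\|\xi_Z\|_{\hat K}^2=\min_{\xi_W}\|\xi\|_K^2\ge\omega_1\|\xi_Z\|_{C_Z}^2$, we obtain, for all $x_Z\in[\ux,\bar x]^{n_u}$,
\begin{align}\label{eqn:reduced}
\psi^T\hat K\xi_Z\ge\gamma_0\|\xi_Z\|_{C_Z}^2,\qquad\gamma_0:=\epsilon\omega_1/\bar x^2.
\end{align}

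\begin{theorem}\label{thm:convex}
Suppose A1--A3 hold and $R\le R^*$. Then $Y$ is convex on $\PP$, and (\ref{eqn:ss}) is a convex problem in the variables $(x,v)$. In particular, each of its local minimizers is global.
\end{theorem}
\textbf{Proof of Theorem \ref{thm:convex}:} At any point of $\PP$, $K\xi=-Er$. By (\ref{eqn:schur}), $r=-\hat K\xi_Z$, so (\ref{eqn:gap}) and (\ref{eqn:reduced}) give $Y\ge Y^0$ on $\PP$. The reference point is arbitrary. Hence $Y$ lies above all of its tangent planes on the convex set $\PP$ and is convex there.

By A3, the objective $\varphi(x,v,Y(x,v))$ is convex on $\PP$. The constraint $u\in U$ consists of the linear inequalities $\underline u_ix_i\le v_i\le\bar u_ix_i$ and the convex inequality $Y\le\bar y$. The change of variables from $(x,u)$ to $(x,v)$ is a homeomorphism, so it preserves local minimizers. $\Box$

For $R\le R^*$, this establishes the convexity of the steady-state problem that was obtained by assumption in \cite{ZSYML17}.

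\subsection{The storage function}
Along a trajectory, the passive nodes are not in equilibrium with the zones, and their temperatures may leave the band. The next lemma shows that the static inequality (\ref{eqn:reduced}) is still sufficient.

\begin{lemma}\label{lem:walls}
Suppose A1 and A2 hold and $R\le R^*$. For any reference point in $\PP$, there is a finite convex function $\Sigma\ge0$ on $\R^{n-n_u}$ with $\Sigma(0)=0$ such that every admissible trajectory satisfies
\begin{align}
&\Sigma(\xi_W(t_1))-\Sigma(\xi_W(0))\nonumber\\
&\quad\le\int_0^{t_1}\Big(\psi^T(K\xi)_Z-\frac{\gamma_0\omega_1}{\omega_n}\|\xi\|_C^2\Big)dt.\label{eqn:walls}
\end{align}
\end{lemma}
\textbf{Proof of Lemma \ref{lem:walls}:} If $W$ is empty, the claim follows from (\ref{eqn:reduced}) with $\Sigma=0$. Otherwise, regard any measurable $x_Z:[0,t_1]\to[\ux,\bar x]^{n_u}$ as an input to
\begin{align}\label{eqn:passive}
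C_W\dot\xi_W=-(K\xi)_W,\qquad\xi_W(0)=w.
\end{align}
Extend $\xi_Z$ and $\psi$ by zero outside $[0,t_1]$. Solving (\ref{eqn:passive}) gives
\begin{align}\label{eqn:conv}
(K\xi)_Z=K_{ZZ}\xi_Z-H*\xi_Z+K_{ZW}e^{A_Wt}w,
\end{align}
where $*$ denotes convolution and $H(t):=K_{ZW}e^{A_Wt}C_W^{-1}K_{WZ}$ for $t\ge0$. This kernel satisfies $H\ge0$ and $K_{ZZ}-\int_0^\infty H\,dt=\hat K$.

Consider first $w=0$. For a bounded measurable $f\ge0$ with bounded support, let $f^\downarrow$ be its non-increasing rearrangement on $(0,\infty)$. The Hardy--Littlewood inequality \cite{HLP52} states that $\int f_1f_2\le\int f_1^\downarrow f_2^\downarrow$. For a signed function $f$ with positive and negative parts $f_+$ and $f_-$, define
\begin{align*}
f^\sharp(t):=(f_+)^\downarrow(t),\quad f^\sharp(-t):=-(f_-)^\downarrow(t),\quad t>0.
\end{align*}
Products of parts with opposite signs are non-positive, and time shifts do not change rearrangements. Hence, for all $i,j\in Z$ and $\tau\ge0$,
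\begin{align}\label{eqn:HL}
\int_\R\psi_i(t)\xi_j(t-\tau)dt\le\int_\R\psi_i^\sharp\xi_j^\sharp\,dt.
\end{align}
Now $\psi_i$ is a continuous increasing function of $\xi_i$ that vanishes at zero. Therefore $\psi_i^\sharp=1/s_i-1/(s_i+\xi_i^\sharp)$, and $s_i+\xi_i^\sharp$ takes values in $[\ux,\bar x]$. Since $\xi_i^\sharp$ and $\xi_i$ are equimeasurable, (\ref{eqn:HL}) is an equality for $i=j$ and $\tau=0$.

Use this equality for the diagonal of $K_{ZZ}$. Use (\ref{eqn:HL}) for the off-diagonal entries of $K_{ZZ}$ and the entries of $-H(\tau)$, all of which are non-positive. Together with (\ref{eqn:reduced}), this gives
\begin{align}
\int_0^{t_1}\psi^T(K\xi)_Zdt&\ge\int_\R(\psi^\sharp)^T\hat K\xi_Z^\sharp\,dt\nonumber\\
&\ge\gamma_0\int_\R\|\xi_Z^\sharp\|_{C_Z}^2dt\nonumber\\
&=\gamma_0\int_0^{t_1}\|\xi_Z\|_{C_Z}^2dt.\label{eqn:zero}
\end{align}

For general $w$, define the available storage \cite{W72}
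\begin{align*}
\Sigma_0(w):=\sup_{t_1\ge0,\,x_Z}\int_0^{t_1}\big(\gamma_0\|\xi_Z\|_{C_Z}^2-\psi^T(K\xi)_Z\big)dt.
\end{align*}
The vector $\psi$ is bounded and $e^{A_Wt}$ is integrable. Thus (\ref{eqn:conv}) and (\ref{eqn:zero}) give $0\le\Sigma_0(w)\le M\|w\|$ for some constant $M$. As a supremum of affine functions of $w$, $\Sigma_0$ is convex. Concatenating inputs shows that
\begin{align*}
&\Sigma_0(\xi_W(t_1))-\Sigma_0(\xi_W(0))\\
&\qquad\le\int_0^{t_1}\big(\psi^T(K\xi)_Z-\gamma_0\|\xi_Z\|_{C_Z}^2\big)dt.
\end{align*}
Finally, (\ref{eqn:passive}) implies
\begin{align*}
\frac d{dt}\|\xi_W\|_{C_W}^2&=\|\xi_Z\|_{K_{ZZ}}^2-\|\xi_W\|_{K_{WW}}^2-\|\xi\|_K^2\\
&\le\omega_n\|\xi_Z\|_{C_Z}^2-\omega_1\|\xi\|_C^2.
\end{align*}
So $\Sigma(w):=\Sigma_0(w)+(\gamma_0/\omega_n)\|w\|_{C_W}^2$ satisfies (\ref{eqn:walls}). $\Box$

The main result follows by taking the optimal steady state as the reference point, so that $s=x_s$ and $u^0=u_s$ in (\ref{eqn:ref}).

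\begin{theorem}\label{thm:diss}
Suppose A1--A4 hold and $R\le R^*$, and let $(x_s,u_s)$ solve (\ref{eqn:ss}). Then there are $\nu,\pi\in\R^n$ and $\mu\ge0$ with the following properties.\\
(i) $\nu^T(x-x_s)\le0$ for all $x\in X_\infty$, and $\nu=0$ if $X_\infty=X$.\\
(ii) The building is dissipative with price $\nu$. Specifically, (\ref{eqn:diss}) holds with $\gamma=\mu\epsilon\omega_1^2/(\omega_n\bar x^2)$ and the continuous convex storage function
\begin{align}
\lambda(x)&=\pi^TC\xi+\mu S(x)+\mu\Sigma(\xi_W),\label{eqn:storage}\\
S(x)&:=\sum_{i\in Z}c_i\Big(\frac{x_i}{s_i}-1-\ln\frac{x_i}{s_i}\Big).\nonumber
\end{align}
(iii) If $R<R^*$ and A5 holds, then $\gamma>0$ and the solution of (\ref{eqn:ss}) is unique.
\end{theorem}
\textbf{Proof of Theorem \ref{thm:diss}:} (i) Treat the entries of $z=(x,v,y)$ as independent variables, and define the polyhedra
\begin{align*}
\G&:=\{z:x\in X,~\underline u_ix_i\le v_i\le\bar u_ix_i~(i\in Z),~y\le\bar y\},\\
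\G_s&:=\{z\in\G:Lx+Ev=b,~x\in X_\infty\}.
\end{align*}
Let $z_s=(x_s,v_s,y_s)$ correspond to $(x_s,u_s)$. As $\varphi$ is non-decreasing in $y$, the point $z_s$ minimizes $\varphi$ over $\G_s$ subject to $Y(x,v)\le y$. This constraint is convex on $\G_s$ by Theorem \ref{thm:convex}, and it can be satisfied strictly by A4. Hence $z_s$ minimizes $\varphi+\mu(Y-y)$ over $\G_s$ for some $\mu\ge0$. The convex function $\varphi+\mu(Y^0-y)$ has the same directional derivatives at $z_s$, so $z_s$ minimizes it over $\G_s$ as well.

Consequently, the negative of one of its subgradients at $z_s$ is normal to $\G_s$. The normal cone of an intersection of polyhedra is the sum of their normal cones \cite{R70}. This normal vector is therefore the sum of a normal to $\G$, a vector $(L\pi,E^T\pi,0)$, and a vector $(\nu,0,0)$ with $\nu$ normal to $X_\infty$ at $x_s$. If $X_\infty=X$, the constraint $x\in X_\infty$ is redundant and we take $\nu=0$. This proves (i). The subgradient inequality also gives, for all $z\in\G$,
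\begin{align}
\varphi(z)-l_s+\nu^T\xi\ge{}&\pi^T(b-Lx-Ev)\nonumber\\
&+\mu\big(y-Y^0(x,v)\big).\label{eqn:kkt}
\end{align}
(ii) Along an admissible trajectory, $z\in\G$ and $y=Y(x,v)$. Since $\partial S/\partial x_i=c_i\psi_i$, (\ref{eqn:err}) and (\ref{eqn:gap}) give
\begin{align*}
y-Y^0=\psi^T(C\dot\xi+K\xi)_Z=\frac{dS}{dt}+\psi^T(K\xi)_Z
\end{align*}
almost everywhere. Thus (\ref{eqn:kkt}) becomes
\begin{align*}
l_\nu(x,u)\ge\frac d{dt}\big(\pi^TC\xi+\mu S\big)+\mu\psi^T(K\xi)_Z.
\end{align*}
Integration and Lemma \ref{lem:walls} yield (\ref{eqn:diss}). The function $\Sigma$ is continuous because it is finite and convex.\\
(iii) Taking $z=(x_s,v_s,0)$ in (\ref{eqn:kkt}) gives $\mu y_s\ge\varphi(z_s)-\varphi(x_s,v_s,0)$, which is positive by A5. Hence $\mu>0$. Also $\epsilon>0$ for $R<R^*$, so $\gamma>0$. If $(x,u)$ is another solution of (\ref{eqn:ss}), then (i) and (\ref{eqn:diss}), applied to the constant trajectory, give $\gamma\|x-x_s\|_C^2\le0$. So $x=x_s$, and the steady-state equation gives $u=u_s$. $\Box$

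\section{Sharpness of the threshold}\label{sec:sharp}
The threshold is approached by long chains of zones with a linear temperature profile.

\begin{lemma}\label{lem:chain}
Let $\bar x/\ux>R^*$. There is a building without passive nodes that satisfies A1 and has a steady state $(s,u^0)$ with $u^0>0$ and $\ux<s_i<\bar x$, such that for some vector $\zeta$,
\begin{align}\label{eqn:chi}
\chi:=\sum_i\frac{\zeta_i(K\zeta)_i}{s_i^2}<0,\qquad K=L+\mathrm{diag}(u^0).
\end{align}
All of $L,b,s,u^0,\zeta$ can be chosen rational.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:chain}:} Choose $R_1$ with $R^*<R_1<\min\{R,(R^*)^2\}$. Take nodes $k=0,\cdots,m$ with $s_k=1+k\delta$, where $\delta=(R_1-1)/m$. Let $K$ have conductance $1/\delta$ between consecutive nodes and no other coupling, with $K\one=(1,0,\cdots,0)^T$. Then $Ks=(0,\cdots,0,1)^T$. Define
\begin{align*}
\phi(s)=\sqrt s\,\cos\Big(\frac{\sqrt3}2\ln s-\frac\pi6\Big).
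\end{align*}
Its derivative is
\begin{align*}
\phi'(s)=\frac1{\sqrt s}\cos\Big(\frac{\sqrt3}2\ln s+\frac\pi6\Big),
\end{align*}
and it satisfies $\phi''=-\phi/s^2$ and $\phi'(1)=\phi(1)$. Let $\zeta_k=s_k\phi(s_k)$. By (\ref{eqn:green}), as $m\to\infty$,
\begin{align*}
\chi\to{}&\phi(1)^2+\int_1^{R_1}(s\phi)'(\phi/s)'\,ds\\
={}&\phi(1)^2+\int_1^{R_1}\Big(\phi'^2-\frac{\phi^2}{s^2}\Big)ds=\phi(R_1)\phi'(R_1).
\end{align*}
The limit is negative, since $\frac{\sqrt3}2\ln R_1\in(\frac\pi3,\frac{2\pi}3)$. Fix $m$ with $\chi<0$.

Multiply $s$ by a constant so that its entries lie in $(\ux,\bar x)$, and add a small positive multiple of the identity to $K$. Now $K\one>0$, $Ks>0$ and $\chi<0$. These strict inequalities persist under rational approximation. Finally, choose small rational $g_i^o>0$ and set $u^0=K\one-g^o$, $L=K-\mathrm{diag}(u^0)$, $b=Ks$ and $C=I$. $\Box$

For any given $T_o$, small $g_i^o$ also makes the internal gains $q_i$ of this building positive.

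\begin{theorem}\label{thm:sharp}
Fix any band $[\ux,\bar x]$ with $R>R^*$. In (i) and (ii), fix any energy cost (\ref{eqn:energy}).\\
(i) There is a building without passive nodes, satisfying A1--A5 with a singleton $X_\infty$, for which $Y$ is not convex on $\PP$ and dissipativity fails for every price $\nu$.\\
(ii) There is a building satisfying A1--A5, with $X_\infty=X$ a box, that has an admissible periodic trajectory with average cost strictly below $l_s$. In particular, it is not dissipative with $\nu=0$.\\
(iii) Over the buildings satisfying A1--A4 with this band, problem (\ref{eqn:ss}) is NP-hard, even for $l_e=\one^Tu$.
\end{theorem}
\textbf{Proof of Theorem \ref{thm:sharp}:} Start with the building of Lemma \ref{lem:chain} and the flow bounds $0\le u\le2u^0$. In each construction, $\bar y$ is taken large enough to be inactive. For small $|\sigma|$, the state $s+\sigma\zeta$ is a steady state within these bounds and within the band. Its total flow is
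\begin{align*}
\Upsilon(\sigma)=\one^Tu^0-\sigma\sum_i\frac{(K\zeta)_i}{s_i+\sigma\zeta_i}.
\end{align*}
Since $\Upsilon''(0)=2\chi<0$, the function $\Upsilon$ is strictly concave on some such interval $[-\sigma_0,\sigma_0]$ with rational $\sigma_0>0$.

(i) Let one air handling unit serve two copies of this building. Let $X$ be the full band and $X_\infty=\{(s,s)\}$. The two steady states $(s\pm\sigma_0\zeta,s\mp\sigma_0\zeta)$ have midpoint $(s,s)$. Both have the same value of $\one^Tv$ as the midpoint and a smaller total flow, so $Y$ is not convex and both cost less than $l_s$. Their price terms have opposite signs. Hence $l_\nu<0$ at one of them, and that constant trajectory violates (\ref{eqn:diss}).

(ii) Take the same two copies, and let $y_0$ and $l_0$ be the total flow and the cost at $(s,s)$. Attach to every zone its own passive node, with capacitance $c_w$, no load, and a single link of conductance $g$ to that zone. Choose $g>0$ such that
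\begin{align*}
\chi_1:=\chi+g\sum_i\zeta_i^2/s_i^2<0.
\end{align*}
Let $w$ be the periodic solution of $c_w\dot w=g(\sin t-w)$. Then $|w|\le\min\{1,g/c_w\}$. Multiplying the equation by $w$ shows that $w\sin t$ has the same mean as $w^2$, which is non-negative.

Prescribe the zone temperatures $x_i=s_i\pm\sigma\zeta_i\sin t$ and the passive temperatures $s_i\pm\sigma\zeta_iw$, with one sign for each copy. By (\ref{eqn:err}), this is a trajectory for the inputs $u_i=u_i^0\mp\sigma f_i/x_i$, where
\begin{align*}
f_i(t)=\zeta_i\cos t+(K\zeta)_i\sin t+g\zeta_i(\sin t-w)
\end{align*}
and $K$ is the matrix in (\ref{eqn:chi}). Summed over both copies, $\one^Tv$ keeps its steady value, while
\begin{align*}
y-y_0=2\sigma^2\sum_i\frac{f_i(t)\zeta_i\sin t}{s_i^2-\sigma^2\zeta_i^2\sin^2t}.
\end{align*}
The mean of $y-y_0$ is at most $\chi_1\sigma^2+O(\sigma^4)$. The average cost is therefore at most
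\begin{align*}
l_0+\Phi'(y_0)\chi_1\sigma^2+O(\sigma^4),
\end{align*}
uniformly in $c_w$. Fix $\sigma>0$ and $\vartheta>0$ such that, for every $c_w$, the flow bounds and the band are respected and the average cost is at most $l_0-2\vartheta$.

Let $X$ confine the zones to the band and each passive node to $[s_i-\delta_1,s_i+\delta_1]$. In a steady state, each zone has the temperature of its passive node. For small $\delta_1>0$, every admissible steady state therefore has positive flows and costs at least $l_0-\vartheta$. This does not depend on $c_w$. Finally, choose $c_w$ so large that $\sigma|\zeta_i|g/c_w\le\delta_1$ for all $i$. The periodic trajectory is then admissible, and it violates (\ref{eqn:diss}) with $\nu=0$ over one period.

(iii) Given positive integers $a_1,\cdots,a_m$, it is NP-complete to decide whether they can be split into two sets with equal sums \cite{K72}. Take $m$ copies of the building, and multiply $L$, $b$ and the flow bounds of copy $k$ by $a_k$. Let $X=X_\infty$ consist of the states in which copy $k$ has temperatures $s+\sigma_k\zeta$, with $|\sigma_k|\le\sigma_0$ and $\sum_ka_k\sigma_k=0$. By strict concavity, the total flow satisfies
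\begin{align*}
\sum_ka_k\Upsilon(\sigma_k)\ge\frac{\Upsilon(\sigma_0)+\Upsilon(-\sigma_0)}2\sum_ka_k,
\end{align*}
with equality exactly when all $|\sigma_k|=\sigma_0$. Thus $l_s$ equals this rational number if and only if the required split exists. $\Box$

\section{Recursive feasibility and stability}\label{sec:stability}
Theorem \ref{thm:diss} allows the Lyapunov-based constraints to be dropped. Given strict dissipativity, the argument in this section is the standard one \cite{ARA11,GP15}. It is included because the terminal ingredients are explicit for buildings.

Under the constant input $u_s$, the trajectory from $x$ is $x^f(t;x)=x_s+e^{-C^{-1}Kt}(x-x_s)$. Define
\begin{align*}
X_f&:=\{x:x^f(t;x)\in X\textrm{ for all }t\ge0\},\\
l_f(x)&:=\int_0^\infty l_\nu(x^f(t;x),u_s)dt,
\end{align*}
with $\nu$ from Theorem \ref{thm:diss}. As $l_\nu$ is Lipschitz on $X\times U$ and vanishes at $(x_s,u_s)$, the function $l_f$ is continuous on $X_f$ and $l_f(x_s)=0$.

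Fix a sampling time $\Delta>0$ and a horizon $N\ge1$. A sequence $\pmb u=(u_0,\cdots,u_{N-1})\in U^N$ is applied to (\ref{eqn:sys}) through a zero-order hold. Let $\U_N(x)$ be the set of sequences whose trajectory from $x$ stays in $X$ on $[0,N\Delta]$ and ends in $X_f$. The online problem $\mathbb P_N(x)$ is
\begin{align}\label{eqn:MPC}
V_N(x):=\min_{\pmb u\in\U_N(x)}\int_0^{N\Delta}l_\nu\,dt+l_f(x(N\Delta)).
\end{align}
When $\U_N(x)$ is nonempty, the minimum exists by compactness.

\begin{algorithm}[H]
\caption{Economic MPC without Lyapunov-based constraints}
\begin{algorithmic}[1]
\State \textit{Offline}: Compute $(x_s,u_s)$ and the multiplier $\nu$ from the convex form of (\ref{eqn:ss}). Set $k=0$.
\State Solve $\mathbb P_N(x(k\Delta))$ and hold the first input of the solution on $[k\Delta,(k+1)\Delta)$.
\State Increase $k$ by one and return to Step 2.
\end{algorithmic}
\label{algo:EMPC}
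\end{algorithm}

\begin{theorem}\label{thm:mpc}
Suppose A1--A5 hold, $R<R^*$, and $\mathbb P_N(x(0))$ is feasible. Then Algorithm \ref{algo:EMPC} has the following properties.\\
(i) All later problems are feasible, $x(t)\to x_s$, and the closed-loop cost $J_N:=\int_0^\infty l_\nu\,dt$ is at most $V_N(x(0))$.\\
Suppose also that $X_f$ contains a neighborhood of $x_s$ relative to $X$, as it does when $x_s$ is interior to $X$. Then:\\
(ii) $x_s$ is asymptotically stable.\\
(iii) As $N\to\infty$, $J_N$ tends to the infimum of $\int_0^\infty l_\nu\,dt$ over all admissible trajectories from $x(0)$ that converge to $x_s$ and whose inputs are held with the same sampling time.
\end{theorem}
\textbf{Proof of Theorem \ref{thm:mpc}:} By (\ref{eqn:diss}), along any admissible trajectory the function
\begin{align*}
\tilde J(t_1):=\int_0^{t_1}l_\nu\,dt+\lambda(x(0))-\lambda(x(t_1))
\end{align*}
is non-decreasing and at least $\gamma\int_0^{t_1}\|\xi\|_C^2dt$. Since $\lambda$ is continuous and $\lambda(x_s)=0$, every trajectory converging to $x_s$ has a well-defined total cost in $[-\lambda(x(0)),\infty]$. In particular, $\tilde V_N:=V_N+\lambda\ge0$.

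(i) Removing the first input of an optimal sequence and appending $u_s$ gives a feasible sequence at the next sampling instant. Its cost is the previous optimal value minus the cost just incurred. Summing over $k$ steps gives
\begin{align*}
\tilde J(k\Delta)\le\tilde V_N(x(0))-\tilde V_N(x(k\Delta))\le\tilde V_N(x(0)).
\end{align*}
Let $M>0$ bound $\|\dot x\|_C$ on $X\times U$. Then, for all $t_1\ge0$,
\begin{align}\label{eqn:cubic}
\frac{\|\xi(t_1)\|_C^3}{3M}\le\int_{t_1}^\infty\|\xi\|_C^2dt\le\frac{\tilde V_N(x(0))}\gamma.
\end{align}
Hence $\xi(t)\to0$. Letting $k\to\infty$ above gives $J_N\le V_N(x(0))$.

(ii) On $X_f$, we have $\tilde V_N\le l_f+\lambda$, which tends to zero at $x_s$. Stability follows from (\ref{eqn:cubic}).

(iii) Any trajectory in the comparison class has $x(N\Delta)\in X_f$ for large $N$. Along it, $J_N\le\int_0^{N\Delta}l_\nu\,dt+l_f(x(N\Delta))$ by (i), and the right side tends to its total cost. The reverse inequality holds because the closed loop belongs to the comparison class. $\Box$

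Problem (\ref{eqn:MPC}) is not claimed to be convex. For recursive feasibility and convergence, it is enough that the solver returns a feasible sequence that is no worse than the shifted one.

\section{Average economic performance}\label{sec:av}
The scheme of \cite{WH17} has an average cost no higher than $l_s$. The next result gives the matching lower bound for (\ref{eqn:sys}). It applies to every controller, even if the target is met only on average. Let $x^{av}(t_1):=\frac1{t_1}\int_0^{t_1}x\,dt$.

\begin{theorem}\label{thm:av}
Suppose A1--A4 hold and $R\le R^*$. Let $\bar\lambda:=\max_X\lambda-\min_X\lambda$. Every admissible trajectory satisfies
\begin{align}\label{eqn:savings}
\int_0^{t_1}(l_s-l_e)dt\le\bar\lambda+\int_0^{t_1}\big(\nu^T\xi-\gamma\|\xi\|_C^2\big)dt.
\end{align}
If the distance from $x^{av}(t_1)$ to $X_\infty$ tends to zero, which always holds for $X_\infty=X$, then
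\begin{align}\label{eqn:avlower}
\liminf_{t_1\to\infty}\frac1{t_1}\int_0^{t_1}\big(l_e(x,u)-\gamma\|x-x_s\|_C^2\big)dt\ge l_s.
\end{align}
\end{theorem}
\textbf{Proof of Theorem \ref{thm:av}:} Inequality (\ref{eqn:savings}) is a rearrangement of (\ref{eqn:diss}), with the storage difference bounded by $\bar\lambda$. Divide it by $t_1$. By Theorem \ref{thm:diss}(i), $\limsup\nu^T(x^{av}(t_1)-x_s)\le0$, which gives (\ref{eqn:avlower}). $\Box$

For the continuous-time model, (\ref{eqn:savings}) bounds the trade-off studied in \cite{WH17}. Apart from a bounded storage term, the energy saved by slow convergence is at most the priced degree-hours $\nu^T\int(x-x_s)dt$. Oscillation around the set-point saves nothing in the long run. When $\gamma>0$, it adds at least $\gamma$ times its mean square to the average cost.

\section{The application to set-point control}\label{sec:app}

\subsection{Explicit prices}
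Suppose there are no passive nodes, the cost is (\ref{eqn:energy}) and $X_\infty=\{s\}$. Then the multipliers can be taken as $\mu=\Phi'(y_s)$, $\pi_i=-\alpha_3-\mu/s_i$ and
\begin{align}\label{eqn:price}
\nu_i=\alpha_3g_i^o+\mu\bigg(\frac{g_i^o+u_{s,i}}{s_i}+\sum_{j\ne i}g_{ij}\Big(\frac1{s_i}-\frac1{s_j}\Big)\bigg).
\end{align}
Indeed, (\ref{eqn:price}) says that $\nu+\alpha_3u_s=-K\pi$, and (\ref{eqn:kkt}) then reduces to $\Phi(y)-\Phi(y_s)\ge\mu(y-y_s)$. Apart from the common scalar $\mu$, the price of a zone involves only its own data and the set-points of its neighbors. Since $l_\nu(x,u_s)=-\pi^TK\xi$, the terminal cost is the linear function
\begin{align}\label{eqn:lf}
l_f(x)=\sum_ic_i\Big(\alpha_3+\frac\mu{s_i}\Big)(x_i-s_i).
\end{align}

The continuous-time building in \cite{WH17} has $T^s=15^\circ$C, set-points of $24^\circ$C and $25^\circ$C, and initial temperatures of $31^\circ$C and $30^\circ$C. In the notation of that paper, its power model for $T^s\le T_i\le T^h=32^\circ$C is (\ref{eqn:energy}) with
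\begin{align*}
\alpha_1=\frac{\bar\kappa}{c_p^3},\quad\alpha_2=\frac{T^h-T^s}{\bar\eta_h},\quad\alpha_3=\frac1{\bar\eta_c}-\frac1{\bar\eta_h}.
\end{align*}
The band from $21^\circ$C to $32^\circ$C has $R=17/6<R^*$. In this band, Theorem \ref{thm:mpc} shows that (\ref{eqn:price}) and (\ref{eqn:lf}) make any interior set-point satisfying A4 and A5 asymptotically stable, for every horizon and every sampling time. The same holds for any number of zones.

\subsection{The effect of discretization}
The predictions in (\ref{eqn:MPC}) use the exact solution of (\ref{eqn:sys}). The discrete-time models in \cite{WH17,YHS19} have instead the forward Euler form
\begin{align}\label{eqn:euler}
x^+=x+\Delta C^{-1}(b-Lx-v).
\end{align}
This approximation loses dissipativity, however narrow the band is.

\begin{proposition}\label{prop:euler}
Consider (\ref{eqn:euler}) with at least two zones, no passive nodes and the cost (\ref{eqn:energy}). Let $(s,u^0)$ be a steady state in the interior of $X\times U$. For every sufficiently small $\Delta>0$, there is an admissible orbit of period two with mean $s$ and average cost below $l_e(s,u^0)$. Hence no linear price makes (\ref{eqn:euler}) dissipative at $s$.
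\end{proposition}
\textbf{Proof of Proposition \ref{prop:euler}:} For $\zeta\in\R^n$, let $f=(2C/\Delta-K)\zeta$. For small $\Delta$, the quadratic form $\sum_if_i\zeta_i/s_i^2$ is positive definite. As $n\ge2$, there is a $\zeta\ne0$ with $\sum_if_i/s_i=0$. The orbit alternating between $s\pm\sigma\zeta$ is generated by $r=\pm\sigma f$ and is admissible for small $\sigma>0$. At both of its points,
\begin{align*}
y-\one^Tu^0&=\pm\sigma\sum_i\frac{f_i}{s_i\pm\sigma\zeta_i}\\
&=-\sigma^2\sum_i\frac{f_i\zeta_i}{s_i^2}+O(\sigma^3)<0.
\end{align*}
The means of $x$ and $v$ equal their steady values. So the average cost is lower, with or without a linear price. $\Box$

Under the assumptions of Theorem \ref{thm:av}, the continuous-time building cannot realize this saving. An economic controller based on (\ref{eqn:euler}) can thus be rewarded for an oscillation whose benefit is purely numerical.

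\section{Conclusion}\label{sec:con}
Under A1--A4, convexity of the steady-state problem and dissipativity hold for all buildings exactly when the temperature ratio is at most $e^{2\pi/(3\sqrt3)}$. Below this value, and with a positive marginal cost of air flow, economic MPC with terminal conditions converges without Lyapunov-based constraints, and a linear price is enough to impose a set-point. Above it, some buildings are best operated away from steady state. Time-varying loads and tariffs, reheat and multiple supply temperatures are not covered by these results.

\end{document}
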